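\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\setlist[enumerate]{leftmargin=*,label=(\roman*)}
\usepackage[hidelinks]{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lr}{\mathrm{lr}}
\newcommand{\mon}{\mathrm{mon}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Sharp Leakage Envelopes of the Gaussian Mechanism under Monotone Likelihood Ratio Post-Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

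\begin{abstract}
The \emph{pointwise maximal leakage} (PML) envelope is the least leakage level that no post-processing exceeds with probability above $\delta$. A recent paper states that, for the Gaussian mechanism with a sufficiently concentrated unbounded secret and small $\delta$, the envelope over deterministic post-processings is $\log(2/\delta)$. This formula fails when the post-processing is unrestricted. We show how far it does extend by studying channels with a \emph{monotone likelihood ratio} (MLR). For every real-valued secret, we prove that MLR channels have the same envelope as deterministic interval quantizers. For a Gaussian secret, this envelope equals $\log(2/\delta)$ for all $\delta$ if the signal-to-noise ratio is at most $3$, and is strictly larger for all $\delta$ otherwise. Stochastic monotonicity alone leaves it infinite. For priors with full support, MLR post-processing multiplies the probability that the leakage exceeds $\varepsilon$ by at most an explicit factor $K(\varepsilon)\sim2\sqrt{\pi\varepsilon}$, which is optimal for every $\varepsilon$. Finally, for $n$ independent, sufficiently concentrated secrets with full support that are processed separately, we construct MLR channels that exceed the envelope of monotone maps by a term linear in $n$.
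\end{abstract}

\section{Introduction}
A noisy statistic is seldom used in the form in which it is released. It is typically clipped, rounded, compared with thresholds or perturbed again, and a privacy guarantee should survive these steps. Consider a secret $X$ and a released variable $Y$. The \emph{pointwise maximal leakage} (PML)~\cite{pml,pmlgen} is the random variable
\begin{equation*}
\ell(Y)=D_\infty(P_{X\mid Y}\Vert P_X).
\end{equation*}
It bounds the logarithm of the factor by which the observation can increase an adversary's expected gain. When $\ell(Y)$ is unbounded, one may ask instead that $\bP\{\ell(Y)>\varepsilon\}\le\delta$. This requirement is not preserved by post-processing~\cite{pml}. The \emph{PML envelope} of Saeidian, Pinz\'on and Palamidessi~\cite{env} is therefore defined as the least $\varepsilon$ for which it holds after every post-processing of $Y$.

Saeidian~\cite{source} studied the envelope of the Gaussian mechanism $Y=X+N$, where $N\sim\cN(0,\sigma_N^2)$ is independent of $X$. Theorem~2 of~\cite{source} states that the envelope over deterministic post-processings is $\log(2/\delta)$ when $X\sim\cN(0,\sigma_X^2)$, $\sigma_X^2\le3\sigma_N^2$ and $\delta<1/2$. Theorem~3 of~\cite{source} states the same for small $\delta$ when $X$ has full support, the density of $Y$ has monotone tails, and
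\begin{equation}
\label{eq:var}
\Var[X\mid Y=y]\le\tfrac34\sigma_N^2\quad\text{for all }y\in\bR.
\end{equation}
These two statements are incorrect as written. A map that merges distant outcomes can make the leakage arbitrarily large with probability one (Proposition~\ref{prop:inf}). The calculations for intervals in~\cite{source} nevertheless suggest that the formula holds when the post-processing respects the order of the real line. We ask how far this can be taken, both in the post-processing and in the prior.

Our answer concerns channels with a \emph{monotone likelihood ratio} (MLR). This class contains all nondecreasing maps, stochastic rounding and the addition of independent log-concave noise. It is also closed under composition, so its envelope covers pipelines of any length built from such steps.

\textbf{Contributions.} We prove the following for the Gaussian mechanism.
\begin{itemize}[leftmargin=*]
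\item For every distribution of a real-valued secret, MLR channels and deterministic interval quantizers have the same envelope (Theorem~\ref{thm:derand}).

\item For a Gaussian secret we compute this envelope at every signal-to-noise ratio $s=\sigma_X^2/\sigma_N^2$ and every $\delta\in(0,1)$. It equals $\log(2/\delta)$ if and only if $s\le3$. For $s>3$, the excess is $\delta^{16(1+s)/(s-3)^2+o(1)}$ as $\delta\to0$ (Theorem~\ref{thm:gauss}).

\item For secrets with full support, \eqref{eq:var} alone gives $\log(2/\delta)$ for all $\delta$. Conversely, equality at a single $\delta$ forces the tails of $X$ to be as light as those of $\cN(0,3\sigma_N^2)$, to leading exponential order (Theorem~\ref{thm:general}).

\item Over all secrets with full support, we find the exact worst-case factor by which MLR post-processing increases $\bP\{\ell(Y)>\varepsilon\}$ (Theorem~\ref{thm:amp}).

\item For $n$ independent secrets with full support that satisfy~\eqref{eq:var} and are processed separately, the MLR envelope is $n\log2$ plus a Gamma quantile. For fixed $\delta$, it exceeds the envelope of monotone maps by at least $(0.09-o(1))n$ (Theorem~\ref{thm:product}).
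\end{itemize}
The MLR condition cannot be weakened to stochastic monotonicity, or to monotonicity in the reversed hazard rate order. Both give an infinite envelope for every prior with full support (Proposition~\ref{prop:inf}).

\textbf{Related works.} The closest work is~\cite{source}. The value $\log(2/\delta)$, the constants $3$ and $3/4$, and the formula for the leakage of an interval all originate there. For finite alphabets, \cite[Thm.~3]{env} bounds the envelope by the maximal leakage plus $\log(1/\delta)$, but maximal leakage is infinite in the Gaussian setting~\cite{pmlgen}. Tail bounds on the privacy loss are similarly fragile in differential privacy~\cite{meiser}.

Theorem~\ref{thm:derand} is in the spirit of Karlin and Rubin's reduction to monotone decision rules~\cite{kr}, and its proof uses the single-crossing property from the theory of total positivity~\cite{karlin}. Our objective, however, is a nonconvex function of the posterior, and such reductions can fail for these objectives. In linear Bayesian persuasion, for instance, randomized MLR signals are without loss, whereas interval partitions can be strictly suboptimal (see~\cite{klz} and its references).

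\section{Background}
\textbf{Notation.} Logarithms are natural. We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, and put $\bar\Phi=1-\Phi$. Lebesgue measure is denoted by $|\cdot|$. Rescaling does not affect leakage, so \emph{from now on $\sigma_N=1$}. We abbreviate $Q=P_Y$ and $P_x=P_{Y\mid X=x}$, and let $f_Y$ be the density of $Y$.

For a Markov chain $X-Y-Z$, let $\ell(z)=D_\infty(P_{X\mid Z=z}\Vert P_X)$, where $D_\infty$ is the R\'enyi divergence of order infinity~\cite{pmlgen}. Suppose $P_{Z\mid Y}$ has a mass function or density $q(z\mid y)$ that is bounded in $y$. Then Bayes' rule gives
\begin{equation}
\label{eq:pml}
e^{\ell(z)}=\sup_{x\in\supp(P_X)}\frac{\bE[q(z\mid x+N)]}{\bE[q(z\mid Y)]},
\end{equation}
since the numerator is continuous in $x$. For an interval $I$ of positive length, the leakage of the event $Y\in I$ is
\begin{equation*}
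\ell(I)=\log\sup_{x\in\supp(P_X)}\frac{P_x(I)}{Q(I)}.
\end{equation*}
We write $\ell(a,b)$ when $I=(a,b)$.

\begin{definition}
A channel $W$ from $\bR$ to $\bR$ is an \emph{MLR channel} if
\begin{equation}
\label{eq:mlr}
W(\cA\mid y)\,W(\cB\mid y')\ge W(\cA\mid y')\,W(\cB\mid y)
\end{equation}
whenever $y<y'$ and the Borel set $\cA$ lies strictly to the left of the Borel set $\cB$.
\end{definition}

See~\cite{karlin,ss} for background on this condition. For $\varepsilon>0$ and $\delta\in(0,1)$, define
\begin{align*}
\delta_\lr(\varepsilon)&\coloneqq\sup_{P_{Z\mid Y}\ \mathrm{MLR}}\bP\{\ell(Z)>\varepsilon\},\\
\varepsilon_\lr(\delta)&\coloneqq\inf\{\varepsilon>0:\delta_\lr(\varepsilon)\le\delta\}.
\end{align*}
We call $\varepsilon_\lr$ the \emph{MLR envelope}. Restricting the supremum to $Z=h(Y)$ with $h$ nondecreasing defines $\delta_\mon$ and $\varepsilon_\mon$.

\section{MLR Envelope of the Gaussian Mechanism}

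\subsection{Properties of the Gaussian Mechanism}
For $x\in\bR$, let $r_x(y)=\varphi(y-x)/f_Y(y)$ be the density of $P_x$ with respect to $Q$. The ratio $r_{x'}(y)/r_x(y)$ is a positive multiple of $e^{(x'-x)y}$. Moreover,
\begin{equation}
\label{eq:concave}
(\log r_x)''(y)=-1-(\log f_Y)''(y)=-\Var[X\mid Y=y];
\end{equation}
see~\cite{dytso} or~\cite[Lemma~5]{source}. Hence every $r_x$ is strictly log-concave unless $X$ is constant.

Put $G(w)=2\Phi(w/2)-1$ for $w\in[0,\infty]$. This function is increasing and concave with $G(0)=0$, so it is subadditive. The probability $P_x(I)$ of a bounded interval is largest when $x$ is its midpoint. Thus, if $\supp(P_X)=\bR$, then as in~\cite[Lemma~2]{source},
\begin{equation}
\label{eq:interval}
e^{\ell(y)}=\frac{\varphi(0)}{f_Y(y)},\qquad e^{\ell(I)}=\frac{G(|I|)}{Q(I)}.
\end{equation}
The second formula also holds for unbounded $I$. Applying it to two disjoint tails shows that, for such priors,
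\begin{equation}
\label{eq:tails}
\delta_\mon(\varepsilon)\ge\min\{1,2e^{-\varepsilon}\}.
\end{equation}
We will also use a consequence of the log-concavity of $\bar\Phi$:
\begin{equation}
\label{eq:nbu}
\bar\Phi(u+v)\le2\bar\Phi(u)\bar\Phi(v),\qquad u,v\ge0.
\end{equation}

Two examples explain the choice of the MLR class. The first merges rare, revealing outcomes with common ones, a device used for finite alphabets in~\cite{pml} and~\cite[Example~1]{env}. For the second, recall that a channel is increasing in the \emph{reversed hazard rate order} if $\bP\{Z\le z\mid Y=y'\}/\bP\{Z\le z\mid Y=y\}$ is nondecreasing in $z$ whenever $y<y'$. This condition is weaker than MLR and stronger than stochastic monotonicity~\cite{ss}.

\begin{proposition}
\label{prop:inf}
Suppose $\supp(P_X)=\bR$, and let $\varepsilon>0$.
\begin{enumerate}
\item Some finite-valued $Z=h(Y)$ has $\ell(Z)>\varepsilon$ almost surely.
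\item Channels that are increasing in the reversed hazard rate order bring $\bP\{\ell(Z)>\varepsilon\}$ arbitrarily close to $1$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Fix an integer $m\ge1$ and choose $u$ with $Q(u,\infty)\le1/m$. Partition $[u,\infty)$ into consecutive intervals $R_1,\dots,R_m$ of length at least $2$. For each $j$ there is $x_j$ with $P_{x_j}(R_j)>1/2$.

For (i), partition $(-\infty,u)$ into $m$ equiprobable intervals, and map the $j$th of them together with $R_j$ to $j$. Then $\bP\{Z=j\}\le2/m$, so $\ell(j)\ge\log(m/4)$ for every $j$. Take $m>4e^\varepsilon$.

For (ii), let $\theta=j$ on $R_j$ and $\theta=1$ on $(-\infty,u)$. Put $Z=\max\{U,\theta(Y)\}$, where $U$ is independent and uniform on $\{1,\dots,m\}$. The order condition holds because
\begin{equation*}
\bP\{Z\le j\mid Y=y\}=(j/m)\,\ind\{j\ge\theta(y)\}.
\end{equation*}
Again $\bP\{Z=j\}\le2/m$, while $\bP\{Z=j\mid X=x_j\}\ge j/(2m)$. Hence $\ell(Z)\ge\log(Z/4)\ge\log(U/4)$. Let $m\to\infty$.
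\end{IEEEproof}

Part (i) contradicts Theorems~2 and~3 of~\cite{source}. Their proofs assign the two tails to two outcomes and then select further outcomes from what remains. The example shows that this loses generality, because one tail can be shared among any number of outcomes.

Under the MLR condition, a reduction to intervals is valid. It holds for randomized channels and needs no assumption on the prior.

\begin{theorem}
\label{thm:derand}
For every real-valued secret $X$ and every $\varepsilon>0$,
\begin{equation}
\label{eq:packing}
\delta_\lr(\varepsilon)=\delta_\mon(\varepsilon)=\sup\sum_jQ(I_j),
\end{equation}
where the supremum is over finite families of disjoint intervals $I_j$ with $\ell(I_j)>\varepsilon$. In particular, $\varepsilon_\lr=\varepsilon_\mon$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:derand}.
\end{IEEEproof}

\subsection{Gaussian Secret}
For a Gaussian secret, the optimization in~\eqref{eq:packing} can be solved directly.

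\begin{theorem}
\label{thm:gauss}
Let $X\sim\cN(0,s)$ with $s>0$, and put $\sigma^2=1+s$. Given $\delta\in(0,1)$, define $a>0$ by $\bar\Phi(a/\sigma)=\delta/2$. Then
\begin{equation}
\label{eq:gauss}
\varepsilon_\lr(\delta)=\sup_{w>0}\ \log\frac{2\Phi(w/2)-1}{\Phi(\frac{a+w}{\sigma})-\Phi(\frac a\sigma)}.
\end{equation}
If $s\le3$, this equals $\log(2/\delta)$ for every $\delta$. If $s>3$, it is strictly larger than $\log(2/\delta)$ for every $\delta$, and as $\delta\to0$,
\begin{equation}
\label{eq:excess}
\varepsilon_\lr(\delta)-\log\frac2\delta=\delta^{\,16(1+s)/(s-3)^2+o(1)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $L$ be the right side of~\eqref{eq:gauss}, that is, $L=\sup_{w>0}\ell(a,a+w)$. The function being maximized is continuous, has a finite limit at $0$, and tends to $\log(2/\delta)$ at infinity. So $\log(2/\delta)\le L<\infty$.

Let $I$ be an interval that meets $(-a,a)$. If $|I|=w<\infty$, its midpoint is within $a+w/2$ of the origin, and so $Q(I)\ge Q(a,a+w)$. If $I$ is unbounded, then $Q(I)\ge\delta/2$. In both cases,
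\begin{equation}
\label{eq:meets}
\ell(I)\le L\qquad\text{whenever }I\cap(-a,a)\ne\emptyset.
\end{equation}
Theorem~\ref{thm:derand} now gives $\delta_\lr(L)\le\delta$.

Conversely, let $0<\varepsilon<L$. By continuity, $\ell(a',a'+w)>\varepsilon$ for some $w>0$ and $a'\in(0,a)$. The translates of this interval by $w,2w,\dots$ leak at least as much, and so do their reflections in the origin. Hence $\delta_\lr(\varepsilon)\ge2Q(a',\infty)>\delta$, which proves~\eqref{eq:gauss}.

Next, put
\begin{equation*}
A(w)=2\bar\Phi(w/2),\qquad B(w)=\frac{\bar\Phi((a+w)/\sigma)}{\bar\Phi(a/\sigma)},
\end{equation*}
so that
\begin{equation}
\label{eq:AB}
L=\log\frac2\delta+\log\Big(1+\sup_{w>0}\frac{B(w)-A(w)}{1-B(w)}\Big).
\end{equation}
If $s\le3$, then $\sigma\le2$, and \eqref{eq:nbu} gives $B(w)\le2\bar\Phi(w/\sigma)\le A(w)$. Hence $L=\log(2/\delta)$. (This step also follows from~\cite[Lemma~3]{source}.) If $s>3$, then $\sigma>2$, so $B(w)>A(w)$ for large $w$ and $L>\log(2/\delta)$. The estimate~\eqref{eq:excess} is proved in Appendix~\ref{app:gauss}.
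\end{IEEEproof}

\subsection{General Unbounded Secret}
Gaussian secrets are extremal under a bound on the posterior variance. To show this, we use Caffarelli's contraction theorem~\cite{caff} in dimension one: if $f$ is a smooth positive density with $(-\log f)''\ge1/\sigma^2$, then the increasing bijection that carries $\cN(0,\sigma^2)$ to $f$ is $1$-Lipschitz.

\begin{theorem}
\label{thm:general}
Suppose $\supp(P_X)=\bR$.
\begin{enumerate}
\item If $\Var[X\mid Y=y]\le\nu<1$ for all $y$, then $\delta_\lr(\varepsilon)$ is at most its value for the secret $\cN(0,\nu/(1-\nu))$. In particular, \eqref{eq:var} implies that for all $\varepsilon>0$ and $\delta\in(0,1)$,
\begin{equation*}
\delta_\lr(\varepsilon)=\min\{1,2e^{-\varepsilon}\},\qquad\varepsilon_\lr(\delta)=\log\frac2\delta.
\end{equation*}
\item If $\varepsilon_\lr(\delta)=\log(2/\delta)$ for some $\delta\in(0,1)$, then
\begin{equation*}
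\limsup_{x\to\infty}\ \frac{\log\bP\{|X|>x\}}{x^2}\le-\frac16.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) By~\eqref{eq:concave}, $(-\log f_Y)''\ge1-\nu$. The Gaussian secret in the statement has output distribution $\cN(0,1/(1-\nu))$. Let $T$ be the increasing $1$-Lipschitz bijection that carries this distribution to $Q$. For an interval $I$, the interval $T^{-1}(I)$ has Gaussian probability $Q(I)$ and length at least $|I|$. By~\eqref{eq:interval}, its leakage in the Gaussian model is at least $\ell(I)$. The comparison follows from Theorem~\ref{thm:derand}.

For $\nu=3/4$ we have $s=3$, and the proof of Theorem~\ref{thm:gauss} gives $\delta_\lr(\log(2/\delta))\le\delta$ for all $\delta\in(0,1)$. The matching lower bound is~\eqref{eq:tails}.

(ii) Define $a$ by $Q(a,\infty)=\delta/2$, and suppose that $\ell(a,b)>\log(2/\delta)$ for some finite $b>a$. For small $\eta>0$, choose $a'$ and $a''$ with
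\begin{equation*}
Q(a',\infty)=\delta/2+2\eta,\qquad Q(-\infty,a'')=\delta/2-\eta.
\end{equation*}
The intervals $(-\infty,a'')$, $(a',b)$ and $(b,\infty)$ are disjoint. Each leaks strictly more than $\log(2/\delta)$, and their total probability exceeds $\delta$. This contradicts the hypothesis.

Therefore $\ell(a,a+w)\le\log(2/\delta)$ for all $w>0$, which by~\eqref{eq:interval} means that $Q(a+w,\infty)\le\delta\,\bar\Phi(w/2)$. For large $x$, it follows that
\begin{equation*}
\bP\{X>x\}\,\bar\Phi\Big(\frac x3\Big)\le Q\Big(\frac{4x}3,\infty\Big)\le\bar\Phi\Big(\frac{2x}3-\frac a2\Big).
\end{equation*}
Since $\log\bar\Phi(u)\sim-u^2/2$ and $2/9-1/18=1/6$, this bounds the right tail. The left tail is handled by reflection.
\end{IEEEproof}

By part (ii), the formula $\log(2/\delta)$ fails at every $\delta$ for Laplace, logistic and Student priors. The next theorem still controls their envelopes, using only the leakage of the unprocessed output. Its proof rests on two facts about the set where that leakage is large.

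\begin{lemma}
\label{lem:half}
Suppose $\supp(P_X)=\bR$. Fix $\varepsilon>0$, and put $\tau=\sqrt{2\varepsilon}$ and $V=\{y:\ell(y)>\varepsilon\}$. Let $I$ be an interval.
\begin{enumerate}
\item If $\ell(I)>\varepsilon$, then $|I\cap V|\ge|I|/2$.
\item If $I$ has a finite endpoint outside $V$, then
\begin{equation*}
Q(I\cap V)\ge\bar\Phi(\tau)\,G(2|I\cap V|).
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:half}.
\end{IEEEproof}

\begin{theorem}
\label{thm:amp}
If $\supp(P_X)=\bR$, then for every $\varepsilon>0$,
\begin{equation}
\label{eq:amp}
\delta_\lr(\varepsilon)\le K(\varepsilon)\,\bP\{\ell(Y)>\varepsilon\},
\end{equation}
where
\begin{equation*}
K(\varepsilon)\coloneqq\frac{\min\{1,2e^{-\varepsilon}\}}{2\bar\Phi(\sqrt{2\varepsilon})}.
\end{equation*}
For each $\varepsilon>0$, no smaller constant is valid for all such priors. As $\varepsilon\to\infty$, $K(\varepsilon)\sim2\sqrt{\pi\varepsilon}$.
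\end{theorem}
\begin{IEEEproof}
Let $I$ be an interval with $\ell(I)>\varepsilon$. If $I$ contains a point outside $V$, split it there. Lemma~\ref{lem:half} and the subadditivity of $G$ give
\begin{align*}
Q(I\cap V)&\ge\bar\Phi(\tau)\,G(2|I\cap V|)\\
&\ge\bar\Phi(\tau)\,G(|I|)\ge e^\varepsilon\bar\Phi(\tau)\,Q(I).
\end{align*}
If $I\subset V$, then $Q(I\cap V)\ge e^\varepsilon\bar\Phi(\tau)Q(I)$ still holds, because $e^\varepsilon\bar\Phi(\tau)\le1/2$. Summing over disjoint intervals and applying Theorem~\ref{thm:derand}, we get
\begin{equation*}
\delta_\lr(\varepsilon)\le e^{-\varepsilon}Q(V)/\bar\Phi(\tau).
\end{equation*}

We also have $Q(V)\ge2\bar\Phi(\tau)$. This is clear if $V=\bR$. Otherwise, apply Lemma~\ref{lem:half}(ii) to the two half-lines at a point outside $V$. Both meet $V$ in infinite length, since $f_Y$ vanishes at infinity. Hence $\delta_\lr(\varepsilon)\le1\le Q(V)/(2\bar\Phi(\tau))$, and the two bounds together give~\eqref{eq:amp}.

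For optimality, take $X\sim\cN(0,s)$ with $s\le3$. Then $\delta_\lr(\varepsilon)=\min\{1,2e^{-\varepsilon}\}$ by Theorem~\ref{thm:general}, while
\begin{equation*}
\ell(Y)=\frac12\log(1+s)+\frac{Y^2}{2(1+s)}.
\end{equation*}
Thus $\bP\{\ell(Y)>\varepsilon\}\to2\bar\Phi(\tau)$ as $s\to0$. The last claim follows from $\bar\Phi(\tau)\sim\varphi(\tau)/\tau$.
\end{IEEEproof}

\subsection{Independent Secrets}
Theorem~\ref{thm:derand} treats one threshold at a time, and its quantizer depends on that threshold. A randomized channel can be nearly extremal at all thresholds at once. This creates a gap when leakages are added.

Let $X_1,\dots,X_n$ be independent, and let $Y_i=X_i+N_i$ with independent standard Gaussian noises. Each $Y_i$ passes through its own fixed channel, and the channels use independent randomness. Since $D_\infty$ is additive over product measures, the leakage about $(X_1,\dots,X_n)$ is $\sum_i\ell(Z_i)$. Define $\delta^{(n)}_\lr$, $\varepsilon^{(n)}_\lr$ and $\varepsilon^{(n)}_\mon$ from this sum as before.

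\begin{theorem}
\label{thm:product}
Suppose every $X_i$ has full support and satisfies~\eqref{eq:var}. Let $\Gamma_n$ be a sum of $n$ independent exponential variables with mean $1$. Then for all $\varepsilon>0$ and $\delta\in(0,1)$,
\begin{align}
\delta^{(n)}_\lr(\varepsilon)&=\bP\{n\log2+\Gamma_n>\varepsilon\},\label{eq:gamma}\\
\varepsilon^{(n)}_\mon(\delta)&\le(0.91+\log2)\,n+2\sqrt{n/\delta}.\label{eq:detn}
\end{align}
Hence $\varepsilon^{(n)}_\lr(\delta)-\varepsilon^{(n)}_\mon(\delta)\ge(0.09-o(1))\,n$ for fixed $\delta$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:product}.
\end{IEEEproof}

\section{Discussion and Conclusions}
For a Gaussian secret, the formula $\log(2/\delta)$ holds over all MLR channels and all $\delta\in(0,1)$ exactly in the range $\sigma_X^2\le3\sigma_N^2$ proposed in~\cite{source}. Since a Gaussian secret has posterior variance $s/(1+s)$, the constant $3/4$ in~\eqref{eq:var} cannot be increased either. The restriction on the post-processing is essential. By Proposition~\ref{prop:inf}, our results give no guarantee against an adversary who may apply an arbitrary map.

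The question of when randomized and deterministic envelopes agree was raised in~\cite{source}. For the two order-preserving classes studied here, they agree for every scalar secret, and they can differ linearly in the number of independent secrets.

Two questions remain open. For non-Gaussian priors, there is a gap between the sufficient and the necessary condition in Theorem~\ref{thm:general}. Also, the constant $0.91$ in~\eqref{eq:detn} has not been optimized.

\clearpage
\onecolumn
\appendices

\section{Reduction to Intervals: Proof of Theorem~\ref{thm:derand}}
\label{app:derand}
If $X$ is constant, all three quantities in~\eqref{eq:packing} vanish, so assume that it is not. Let $\Pi$ be the supremum in~\eqref{eq:packing}. Any finite family of disjoint intervals occurs among the cells of a nondecreasing step function, and such a function is an MLR channel. Thus $\Pi\le\delta_\mon(\varepsilon)\le\delta_\lr(\varepsilon)$. It remains to prove that $\bP\{\ell(Z)>\varepsilon\}\le\Pi$ for every MLR channel.

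We first reduce to finitely many outcomes. We then sort the outcomes with large leakage into groups and replace each group by intervals of at least the same total probability. Finally, we remove the overlaps between groups.

\subsection{Finitely Many Outcomes}
This step follows the martingale argument of~\cite[Lemma~4]{source}. Let $Z_n=\max\{-n,\min\{n,2^{-n}\lfloor2^nZ\rfloor\}\}$. The channel from $Y$ to $Z_n$ satisfies~\eqref{eq:mlr}, and the $\sigma$-algebras $\sigma(Z_n)$ increase and generate $\sigma(Z)$. Fix a countable algebra that generates the Borel sets. By the monotone class theorem, almost surely
\begin{equation*}
e^{\ell(Z)}=\sup_{\cA}\frac{\bP\{X\in\cA\mid Z\}}{P_X(\cA)},
\end{equation*}
where $\cA$ ranges over the sets of this algebra with $P_X(\cA)>0$. For each such set, $\bP\{X\in\cA\mid Z_n\}\to\bP\{X\in\cA\mid Z\}$ almost surely. Therefore
\begin{equation}
\label{eq:lsc}
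\ell(Z)\le\liminf_{n\to\infty}\ell(Z_n)\quad\text{almost surely}.
\end{equation}
By Fatou's lemma, it suffices to treat finite-valued $Z$.

Label the outcomes of positive probability $1,\dots,m$ in increasing order. Put $q_z(y)=\bP\{Z=z\mid Y=y\}$ and $p_z=\bP\{Z=z\}$, so that $\sum_zq_z=1$ almost everywhere. Define $-\infty=y_0<y_1<\dots<y_m=\infty$ by $Q(y_{z-1},y_z)=p_z$. For $h\in L^1(Q)$, write
\begin{equation*}
\av{h}_z\coloneqq\bE[h(Y)\mid Z=z]=\frac1{p_z}\int q_zh\,dQ.
\end{equation*}
By~\eqref{eq:pml}, $e^{\ell(z)}=\sup_{x\in\supp(P_X)}\av{r_x}_z$.

\subsection{Two Consequences of the MLR Property}
The first lemma is the classical single-crossing property~\cite{karlin}. Both lemmas have mirror images, obtained by reversing the orders of $y$ and $z$.

\begin{lemma}
\label{lem:cross}
Suppose $h\in L^1(Q)$ is nonpositive to the left of some point of $[-\infty,\infty]$ and nonnegative to its right. If $\av h_z>0$, then $\av h_{z'}\ge0$ for all $z'>z$. Consequently, $\av{r_{x'}}_z/\av{r_x}_z$ is nondecreasing in $z$ whenever $x<x'$.
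\end{lemma}
\begin{IEEEproof}
Let $h_+$ and $h_-$ be the positive and negative parts of $h$. For $y<y'$ we have $q_z(y)q_{z'}(y')\ge q_z(y')q_{z'}(y)$. Integrating against $h_-(y)h_+(y')\,Q(dy)\,Q(dy')$ gives
\begin{equation*}
\av{h_-}_z\av{h_+}_{z'}\ge\av{h_+}_z\av{h_-}_{z'}.
\end{equation*}
Since $\av{h_+}_z>\av{h_-}_z\ge0$, this implies $\av{h_+}_{z'}\ge\av{h_-}_{z'}$. For the last claim, take $h=r_{x'}-\kappa r_x$ and let $\kappa$ increase to $\av{r_{x'}}_z/\av{r_x}_z$.
\end{IEEEproof}

\begin{lemma}
\label{lem:reach}
Let $h\in L^1(Q)$ be continuous and quasi-concave, with $\{h>0\}=(\alpha,\beta)$, and suppose $\av h_z>0$. If $y_{z-1}\le a<\beta$, then $\int_a^\beta h\,dQ>0$. Likewise, if $\alpha<b\le y_z$, then $\int_\alpha^bh\,dQ>0$.
\end{lemma}
\begin{IEEEproof}
We prove the first claim, as the second is its mirror image. It is obvious if $a\ge\alpha$, so let $a<\alpha$. Put $\tilde h=h\,\ind_{(-\infty,\beta)}$ and $\psi=\sum_{z'\ge z}q_{z'}$. Since $\av{\tilde h}_z\ge\av h_z>0$, Lemma~\ref{lem:cross} gives $\int\psi\tilde h\,dQ>0$. If $a=-\infty$, then $z=1$ and $\psi=1$ almost everywhere, and we are done.

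Otherwise $h(a)\le0$. By quasi-concavity, $\tilde h\le h(a)$ to the left of $a$ and $\tilde h\ge h(a)$ to the right of $a$. Hence $(\ind_{(a,\infty)}-\psi)(\tilde h-h(a))\ge0$, and integration gives
\begin{equation*}
\int_a^\beta h\,dQ\ge\int\psi\tilde h\,dQ+h(a)\big(Q(a,\infty)-Q(y_{z-1},\infty)\big).
\end{equation*}
The last term is a product of two nonpositive numbers, so the right side is positive.
\end{IEEEproof}

\subsection{Grouping the Outcomes}
Let $t=e^\varepsilon$, $g_x=r_x-t$ and $\cB=\{z:\ell(z)>\varepsilon\}$. We may assume that $\cB\ne\emptyset$. For each $z\in\cB$, choose a point $x\in\supp(P_X)$ with $\av{g_x}_z>0$, and let $S$ be the finite set of chosen points. Let $x_z$ be the largest maximizer of $\av{r_x}_z$ over $x\in S$. Then $\av{g_{x_z}}_z>0$ for $z\in\cB$, and $x_z$ is nondecreasing in $z$ by Lemma~\ref{lem:cross}.

For $x\in S$, the set $C_x=\{g_x>0\}$ is a nonempty open interval, by~\eqref{eq:concave}. Consider the connected components of $\bigcup_{x\in S}C_x$ that contain $C_{x_z}$ for some $z\in\cB$. List them from left to right as $O_i=(\alpha_i,\beta_i)$, $i=1,\dots,k$, and put
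\begin{equation*}
S_i=\{x\in S:C_x\subset O_i\},\qquad\cB_i=\{z\in\cB:x_z\in S_i\}.
\end{equation*}
If $x<x'$, then $C_{x'}$ cannot lie entirely to the left of $C_x$. Otherwise, the increasing function $r_{x'}/r_x$ would be above $1$ on $C_{x'}$ and below $1$ on $C_x$. It follows that every element of $\cB_i$ is smaller than every element of $\cB_{i+1}$.

Call an interval $I$ an \emph{$i$-tile} if $\int_Ig_x\,dQ>0$ for some $x\in S_i$. Every tile has $\ell(I)>\varepsilon$. Call an interval \emph{$i$-tileable} if, up to finitely many points, it is a finite disjoint union of $i$-tiles. We need two observations.
\begin{itemize}
\item[(T1)] Every subinterval of $O_i$ is $i$-tileable. Indeed, after cutting it at the endpoints of the sets $C_x$, $x\in S_i$, each open piece lies in one of these sets.
\item[(T2)] If $J$ is $i$-tileable and $J'$ is an interval with $O_i\subset J'\subset J$, then $J'$ is $i$-tileable. Indeed, intersecting a tile with $J'$ removes only points where $g_x\le0$ for all $x\in S_i$.
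\end{itemize}

Let $z_i^-$ and $z_i^+$ be the smallest and largest elements of $\cB_i$. Put $a_i=y_{z_i^--1}$, and define $b_i$ by $Q(a_i,b_i)=\bP\{Z\in\cB_i\}$. Then $b_i\le y_{z_i^+}$, so the intervals $(a_i,b_i)$ are disjoint and ordered from left to right. The following lemma is the main step.

\begin{lemma}
\label{lem:tile}
The convex hull $J_i$ of $(a_i,b_i)\cup O_i$ is $i$-tileable.
\end{lemma}
\begin{IEEEproof}
We drop the index $i$ from $a_i$, $b_i$, $\alpha_i$, $\beta_i$ and $z_i^\pm$. If $a<\alpha$, apply Lemma~\ref{lem:reach} to $z^-$ and $g_x$ with $x=x_{z^-}$. It gives a tile $(a,u)$ with $\alpha<u\le\beta$. Similarly, if $b>\beta$, the outcome $z^+$ gives a tile $(u',b)$ with $\alpha\le u'<\beta$. Together with (T1), this proves the lemma unless both $a<\alpha$ and $b>\beta$. Assume that both hold, and define
\begin{equation*}
c=\inf\{u>a:(a,u)\text{ is a tile}\},\qquad c'=\sup\{u<b:(u,b)\text{ is a tile}\}.
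\end{equation*}
Being a tile is an open condition on the endpoint $u$, so $\alpha\le c<\beta$ and $\alpha<c'\le\beta$. If $c<c'$, there are tiles $(a,u)$ and $(u',b)$ with $\alpha<u<u'<\beta$, and (T1) finishes the proof.

Suppose instead that $c'\le c$. Then $\alpha<c<\beta$, and every $x\in S_i$ satisfies
\begin{equation}
\label{eq:notile}
\int_a^ug_x\,dQ\le0\quad\text{for }a<u\le c,\qquad\qquad\int_u^bg_x\,dQ\le0\quad\text{for }c\le u<b.
\end{equation}
We derive a contradiction in four steps.

\smallskip
\underline{Step 1: a comparison function.} The ratio $P_x(c,b)/P_x(a,c)$ is continuous in $x$. It tends to $0$ as $x\to-\infty$ and to $\infty$ as $x\to\infty$. Hence there are $x^*\in\bR$, not necessarily in $\supp(P_X)$, and $\lambda>0$ such that $r^*=\lambda r_{x^*}$ and $g^*=r^*-t$ satisfy
\begin{equation}
\label{eq:balance}
\int_a^cg^*\,dQ=\int_c^bg^*\,dQ=0.
\end{equation}
Since $r^*$ is strictly log-concave, $g^*$ has at most two zeros. It therefore takes both signs on each of $(a,c)$ and $(c,b)$. By quasi-concavity, $g^*(c)>0$. For the same reason, $g^*\le g^*(b)<0$ on $[b,\infty)$ if $b$ is finite, and $g^*\le g^*(a)<0$ on $(-\infty,a]$ if $a$ is finite.

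\smallskip
\underline{Step 2: some $z\in\cB_i$ has $\av{g^*}_z\le0$.} Suppose not, and put
\begin{equation*}
\psi_L=\sum_{z<z^-}q_z,\qquad\psi_R=\sum_{z>z^-,\ z\notin\cB_i}q_z.
\end{equation*}
By the definition of $a$ and $b$, we have $\int\psi_L\,dQ=Q(-\infty,a)$ and $\int\psi_R\,dQ=Q(b,\infty)$.

If $b$ is finite, let $h=(g^*-g^*(b))\ind_{(-\infty,b)}$. Then $h\ge g^*$, so $\av h_{z^-}>0$. The set $\{g^*\ge g^*(b)\}$ is an interval containing $b$, so $h$ has the sign pattern required in Lemma~\ref{lem:cross}. Thus $\int\psi_Rh\,dQ\ge0$, and
\begin{equation*}
\int\psi_R\,(g^*-g^*(b))\,dQ\ \ge\ \int_b^\infty\psi_R\,(g^*-g^*(b))\,dQ\ \ge\ \int_b^\infty(g^*-g^*(b))\,dQ.
\end{equation*}
The terms containing $g^*(b)$ on the two ends cancel, which leaves $\int\psi_Rg^*\,dQ\ge\int_b^\infty g^*\,dQ$. If $b=\infty$, both sides are zero. The mirror argument, with $h=(g^*-g^*(a))\ind_{(a,\infty)}$ and again the outcome $z^-$, gives $\int\psi_Lg^*\,dQ\ge\int_{-\infty}^ag^*\,dQ$. Subtracting both inequalities from $\int g^*\,dQ$, we obtain
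\begin{equation*}
\sum_{z\in\cB_i}p_z\av{g^*}_z\le\int_a^bg^*\,dQ=0.
\end{equation*}
This contradicts the supposition and completes Step~2.

\smallskip
\underline{Step 3: passing to an extreme outcome.} Let $z^*$ minimize $\av{r^*}_z$ over $\cB_i$, and put $x=x_{z^*}\in S_i$. By Step~2,
\begin{equation*}
\av{r_x}_{z^*}>t\ge\av{r^*}_{z^*}.
\end{equation*}
If $x=x^*$, this gives $\lambda<1$ and hence $g_x>g^*$, contrary to~\eqref{eq:notile} and~\eqref{eq:balance}. We treat the case $x<x^*$, using the outcome $z^-$ and the inequality $y_{z^--1}\le a$. The case $x>x^*$ is its mirror image, using $z^+$ and $b\le y_{z^+}$.

By Lemma~\ref{lem:cross} and the choice of $z^*$,
\begin{equation*}
\frac{\av{r_x}_{z^-}}{\av{r^*}_{z^-}}\ge\frac{\av{r_x}_{z^*}}{\av{r^*}_{z^*}}>1\qquad\text{and}\qquad\av{r^*}_{z^-}\ge\av{r^*}_{z^*}.
\end{equation*}
So $\av{r_x}_{z^-}$ exceeds both $\av{r^*}_{z^-}$ and $t$. Taking convex combinations,
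\begin{equation}
\label{eq:mu}
\av{g_x-\mu g^*}_{z^-}>0\qquad\text{for all }\mu\in[0,1].
\end{equation}

\smallskip
\underline{Step 4: choosing $\mu$.} For $\mu\in[0,1]$, define
\begin{equation*}
h_\mu=(r_x-\mu r^*)_+-(1-\mu)t\ \ge\ g_x-\mu g^*.
\end{equation*}
For some $\kappa>0$ we have $(r_x-\mu r^*)_+(y)=r_x(y)\,(1-\mu\kappa e^{(x^*-x)y})_+$. This is a product of log-concave functions. It is positive exactly on a left half-line, or on all of $\bR$ when $\mu=0$. Thus $h_\mu$ is continuous and quasi-concave, and $\av{h_\mu}_{z^-}>0$ by~\eqref{eq:mu}. The set
\begin{equation*}
U_\mu=\{h_\mu>0\}=\{g_x>\mu g^*\}
\end{equation*}
is a nonempty open interval, and $h_\mu=g_x-\mu g^*$ to the left of $\sup U_\mu$.

By~\eqref{eq:notile} and~\eqref{eq:balance}, $\int_a^cr_x\,dQ\le\int_a^cr^*\,dQ$. Since $r_x/r^*$ is strictly decreasing, this forces $r_x(c)<r^*(c)$. Therefore
\begin{equation*}
\mu_0\coloneqq\frac{\max\{g_x(c),0\}}{g^*(c)}\in[0,1).
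\end{equation*}
For $\mu\in[\mu_0,1]$ we have $c\notin U_\mu$, so $U_\mu$ meets exactly one of $(-\infty,c)$ and $(c,\infty)$. Each alternative is an open condition on $\mu$. The first holds at $\mu=1$, because $U_1$ is a left half-line. By connectedness it holds at $\mu_0$, that is, $u\coloneqq\sup U_{\mu_0}\le c$.

If $\mu_0=0$, then $h_{\mu_0}=g_x$ and $U_{\mu_0}=C_x\subset O_i$, so $u>a$. Lemma~\ref{lem:reach} gives $\int_a^ug_x\,dQ>0$, contrary to~\eqref{eq:notile}.

If $\mu_0>0$, then the log-concave function $(r_x-\mu_0r^*)_+$ equals $(1-\mu_0)t>0$ at $c$. It exceeds this value at some point to the left of $c$, and hence at all points in between. So $u=c$, and Lemma~\ref{lem:reach} together with~\eqref{eq:balance} gives
\begin{equation*}
0<\int_a^c(g_x-\mu_0g^*)\,dQ=\int_a^cg_x\,dQ.
\end{equation*}
This again contradicts~\eqref{eq:notile}.
\end{IEEEproof}

\subsection{Removing the Overlaps}
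Write $J_i=(l_i,u_i)$, where $l_i=\min\{a_i,\alpha_i\}$ and $u_i=\max\{b_i,\beta_i\}$. Both endpoints are nondecreasing in $i$. Put $\xi_0=-\infty$, $\xi_k=\infty$, and $\xi_i=\min\{u_i,\alpha_{i+1}\}$ for $0<i<k$. Then $\beta_i\le\xi_i\le\alpha_{i+1}$ for $0<i<k$. Hence the intervals $J_i'=J_i\cap(\xi_{i-1},\xi_i)$ are disjoint and satisfy $O_i\subset J_i'\subset J_i$. They are tileable by Lemma~\ref{lem:tile} and (T2).

We check that they cover $\bigcup_jJ_j$, except possibly for the points $\xi_i$. Let $y\in J_j\cap(\xi_{i-1},\xi_i)$. If $j>i$, then $l_i\le l_j<y<\xi_i\le u_i$. If $j<i$, then $y<u_j\le u_{i-1}\le u_i$, and so $y>\xi_{i-1}$ forces $y>\alpha_i\ge l_i$. In every case $y\in J_i'$. Collecting the tiles of $J_1',\dots,J_k'$, we conclude that
\begin{equation*}
\Pi\ge\sum_{i=1}^kQ(J_i')=Q\Big(\bigcup_{i=1}^kJ_i\Big)\ge\sum_{i=1}^kQ(a_i,b_i)=\bP\{\ell(Z)>\varepsilon\}.
\end{equation*}
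This proves Theorem~\ref{thm:derand}.

\section{Proof of the Asymptotics for a Gaussian Secret}
\label{app:gauss}
We prove~\eqref{eq:excess}. Fix $\sigma>2$. As $\delta\to0$, we have $a\to\infty$ and $a^2\sim2\sigma^2\log(1/\delta)$. The standard Mills ratio bounds give $u\le\varphi(u)/\bar\Phi(u)\le u+1$ for $u\ge0$. Integrating them yields
\begin{equation*}
\frac{w^2}8\le-\log A(w)\le\frac{w^2}8+\frac w2,\qquad\frac{2aw+w^2}{2\sigma^2}\le-\log B(w)\le\frac{2aw+w^2}{2\sigma^2}+\frac w\sigma.
\end{equation*}
With $\gamma=(\sigma^2-4)/(8\sigma^2)$ and $\kappa=8/(\sigma^2-4)$, it follows that
\begin{equation*}
\Big|\log\frac{B(w)}{A(w)}-\gamma w(w-\kappa a)\Big|\le\frac w2.
\end{equation*}
Put $w_\pm=\kappa a\pm1/\gamma$, and let $a$ be large. Then $B\le A$ on $(0,w_-]$, and $B(w_+)\ge e^{w_+/2}A(w_+)\ge2A(w_+)$. Since $B$ is decreasing,
\begin{equation*}
\frac{B(w_+)}2\le\sup_{w>0}\frac{B(w)-A(w)}{1-B(w)}\le\frac{B(w_-)}{1-B(w_-)}.
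\end{equation*}
Finally,
\begin{equation*}
-\log B(w_\pm)=\frac{\kappa^2a^2}8+O(a)=\Big(\frac{16\sigma^2}{(\sigma^2-4)^2}+o(1)\Big)\log\frac1\delta.
\end{equation*}
Substituting into~\eqref{eq:AB} and using $\sigma^2=1+s$ gives~\eqref{eq:excess}.

\section{Proof of Lemma~\ref{lem:half}}
\label{app:half}
By~\eqref{eq:interval}, $e^{-\ell(y)}=\bE[e^{-(y-X)^2/2}]$. Hence $\ell$ is smooth and positive, and $\ell(y)\to\infty$ as $|y|\to\infty$.

(i) The complement of $V$ is bounded, so the claim holds for unbounded $I$. For bounded intervals, we start from the classical Gaussian shift inequality for symmetric sets. If $J=(y-w,y+w)$, then
\begin{equation*}
P_x(J)=e^{-(y-x)^2/2}\int_{-w}^w\varphi(u)\cosh\big(u(y-x)\big)\,du\ge e^{-(y-x)^2/2}\,G(|J|).
\end{equation*}
Averaging over $x$ shows that $Q(J)\ge e^{-\varepsilon}G(|J|)$ whenever the midpoint of $J$ lies outside $V$.

Now let $I=(a,a+2w)$ with $\ell(I)>\varepsilon$, and take $u\in(a,a+w)$. Cutting $I$ at $2u-a$ produces two intervals $J$ and $J'$ with midpoints $u$ and $u+w$. If both midpoints were outside $V$, we would have
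\begin{equation*}
Q(I)\ge e^{-\varepsilon}\big(G(|J|)+G(|J'|)\big)\ge e^{-\varepsilon}G(|I|),
\end{equation*}
contrary to $\ell(I)>\varepsilon$. Therefore $\ind_V(u)+\ind_V(u+w)\ge1$. Integrating over $u\in(a,a+w)$ gives $|I\cap V|\ge w$.

(ii) We use a known gradient bound for Gaussian mixtures (see, e.g.,~\cite{jz}), whose proof is short. Differentiation gives $\ell'(y)=\bE[y-X\mid Y=y]$. Applying Jensen's inequality twice,
\begin{equation*}
\ell'(y)^2\le\bE[(y-X)^2\mid Y=y]\le2\log\bE\big[e^{(y-X)^2/2}\mid Y=y\big]=2\ell(y).
\end{equation*}
Thus $v=\sqrt{2\ell}$ is $1$-Lipschitz. Note that $f_Y(y)=\varphi(v(y))$ and $V=\{v>\tau\}$.

By reflection, we may assume that the left endpoint $a$ of $I$ is finite and lies outside $V$. Put $k(y)=|V\cap(a,y)|$ and $l=|I\cap V|$. For $y\in I\cap V$, let $y'$ be the largest point of $[a,y]\setminus V$. Then $v(y)\le\tau+y-y'\le\tau+k(y)$. Since $k'=\ind_V$ almost everywhere on $I$,
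\begin{equation*}
Q(I\cap V)\ge\int_I\varphi(\tau+k(y))\,k'(y)\,dy=\bar\Phi(\tau)-\bar\Phi(\tau+l)\ge\bar\Phi(\tau)\big(1-2\bar\Phi(l)\big)=\bar\Phi(\tau)\,G(2l),
\end{equation*}
where the last inequality is~\eqref{eq:nbu}.

\section{Proofs for Independent Secrets}
\label{app:product}

\subsection{Proof of \eqref{eq:gamma}}
By Theorem~\ref{thm:general}(i), each $\ell(Z_i)$ is stochastically dominated by $\log2+\Gamma_1$. These variables are independent, which gives the upper bound.

For the lower bound, fix $\eta>0$ and apply the following channel in every coordinate. Given $Y=y$, let $Z$ be uniform on $[0,e^{\eta y}]$ if $y<0$, and uniform on $[1-e^{-\eta y},1]$ if $y\ge0$. Both endpoints are nondecreasing in $y$, so this is an MLR channel. For $z\in(0,1)$, its density is
\begin{equation*}
q_\eta(z\mid y)=e^{\eta|y|}\,\ind\{\log z\le\eta y\le-\log(1-z)\}\ \le\ \frac1{\min\{z,1-z\}}.
\end{equation*}
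Fix $z$ and let $\eta\to0$. By bounded convergence, the output density $\bE[q_\eta(z\mid Y)]$ tends to $1$. Likewise, for each $\xi\in(\log z,-\log(1-z))$, we have $\bE[q_\eta(z\mid\xi/\eta+N)]\to e^{|\xi|}$. Since the prior has full support, \eqref{eq:pml} shows that the leakage $\ell_\eta$ of this channel satisfies
\begin{equation*}
\liminf_{\eta\to0}\ell_\eta(z)\ge-\log\min\{z,1-z\}.
\end{equation*}
When $z$ is uniform on $(0,1)$, the right side is distributed as $\log2+\Gamma_1$. Fatou's lemma on $(0,1)^n$ now gives
\begin{equation*}
\liminf_{\eta\to0}\ \bP\Big\{\sum_{i=1}^n\ell_\eta(Z_i)>\varepsilon\Big\}\ge\bP\{n\log2+\Gamma_n>\varepsilon\}.
\end{equation*}

\subsection{Proof of \eqref{eq:detn}}
We first show that, in one coordinate, every nondecreasing $h$ satisfies
\begin{equation}
\label{eq:mean}
\bE[\ell(h(Y))]\le0.91+\log2.
\end{equation}
By~\eqref{eq:lsc} and Fatou's lemma, we may assume that $h$ is finite-valued, so that its cells are finitely many intervals. Pulling the cells back by the map $T$ from the proof of Theorem~\ref{thm:general}(i) preserves their probabilities and does not decrease their leakage. We may therefore assume that $X\sim\cN(0,3)$ and $Y\sim\cN(0,4)$.

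Put $M(y)=-\log\bar\Phi(|y|/2)$, so that $M(Y)$ is distributed as $\log2+\Gamma_1$. Every cell $I$ satisfies
\begin{equation}
\label{eq:two}
\ell(I)\le\inf_{y\in I}M(y),\qquad\ell(I)\le\sup_{y\in I}\Big(\log2+\frac{y^2}8\Big).
\end{equation}
The first bound follows from~\eqref{eq:meets}, where now $L=M(a)$, by letting $a$ decrease to $\inf_I|y|$. The second follows from~\eqref{eq:interval} and $G(w)\le w\varphi(0)$. The difference $M(y)-\log2-y^2/8$ increases with $|y|$, because $\varphi(u)/\bar\Phi(u)\ge u$. At $|y|=2$ it equals $0.647\ldots$, so it exceeds $0.64$ whenever $|y|\ge2$.

Split the cell containing the origin at $0$, and call the resulting intervals and the other cells \emph{pieces}. Suppose $M$ ranges from $m_0$ to $m_0+\Delta$ on a piece. Conditionally on that piece, $M(Y)-m_0$ is an exponential variable conditioned to lie in $(0,\Delta)$. Its mean is
\begin{equation*}
\rho(\Delta)=1-\frac{\Delta}{e^\Delta-1},\qquad\rho(\infty)=1.
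\end{equation*}
Here $\rho(\Delta)$ is increasing, and $\rho(\Delta)-\Delta=1-\Delta/(1-e^{-\Delta})$ is decreasing. Let $D$ be the conditional mean of $M(Y)$ on the piece minus the leakage of its cell. The first bound in~\eqref{eq:two} gives $D\ge\rho(\Delta)\ge0$.

Suppose the piece meets $\{|y|>2\}$. If $\Delta\ge0.64$, then $D\ge\rho(0.64)$. If $\Delta<0.64$, the piece stays away from the origin, since $M(2)-M(0)>1$. It is then a whole cell, and the second bound in~\eqref{eq:two} shows that its leakage is at most $m_0+\Delta-0.64$. Hence
\begin{equation*}
D\ge\rho(\Delta)-\Delta+0.64\ge\rho(0.64)
\end{equation*}
in this case as well. Since $\rho(0.64)>0.286$ and $\bP\{|Y|>2\}=2\bar\Phi(1)>0.317$, we obtain
\begin{equation*}
\bE[\ell(h(Y))]\le1+\log2-0.286\times0.317<0.91+\log2,
\end{equation*}
which proves~\eqref{eq:mean}.

By stochastic domination, each $\ell(Z_i)$ has variance at most $\bE[(\log2+\Gamma_1)^2]<4$. Chebyshev's inequality and~\eqref{eq:mean} now give~\eqref{eq:detn}. Finally, \eqref{eq:gamma} and the law of large numbers give $\varepsilon^{(n)}_\lr(\delta)/n\to1+\log2$ for fixed $\delta$. This proves the last statement of Theorem~\ref{thm:product}.

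\end{document}
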